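# Testing for optimality with few neighbors, for most endowments

Claude

*Autonomous unpublished manuscript*

## 1 The cost of a quantity test

When activities are divisible, an optimal plan can be certified by prices, and the number of comparisons depends only on the numbers of goods and activities. When activity levels must be integers, such prices need not exist. Scarf (1981, 1986a, 1986b) proposed instead to compare a plan with its neighbors. Theorem 2.1 of Scarf (1986a) says that a regular technology has a unique minimal neighborhood system for which a local maximum is global, whatever the factor endowment.

That theorem gives no control over the size of the system. With two activities and two constraints there are six neighbors. With three activities and three constraints there can be arbitrarily many, and none of them can be discarded.

Scarf conjectured that the system nevertheless has a short description when the number of activities is fixed. Lovász (1989) showed that in fixed dimension the neighbors lie on polynomially many hyperplanes. Shallcross (1992) described the neighbors of a four by three matrix by quadratically many polyhedra. Barvinok and Woods (2003) encoded the neighbors of a matrix of fixed dimensions in a short rational generating function. The length of such a description grows with the entries of the matrix, and the system described may be exponentially large. The algebraic counterpart of the system, the reduced Gröbner basis (Thomas 1995), can likewise be exponentially large (Sturmfels, Weismantel, and Ziegler 1995).

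Another line of work, from Gomory (1965) to Oertel, Paat, and Weismantel (2020), studies typical endowments. At such an endowment only $n$ constraints matter, where $n$ is the number of activities. This alone does not bound the test, since $n$ constraints can already produce arbitrarily many neighbors.

We shall strengthen Scarf's theorem by showing that a bounded part of his system does nearly all of the work. Suppose that there are $n\ge3$ activities and $m$ constraints, that the technology is regular, and that the objective is not a linear combination of fewer than $n$ constraint rows. Then some

$$C_n\binom mn\,\varepsilon^{-(n-2)}$$

of the neighbors make every local maximum global at all endowments outside a set of density at most $\varepsilon$. The constant depends only on $n$; the entries of the matrix, which may be real numbers, do not appear. The exponent $n-2$ is best possible. It vanishes at $n=2$, in agreement with the six neighbors just mentioned.

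Density describes endowments on a large scale. We also treat an arbitrary log-concave distribution of endowments, perturbed by a uniformly random fraction of each activity. For fixed $m$ and $n$, a subsystem chosen for that distribution needs only $\varepsilon^{-(n-1)}$ neighbors, up to a constant and a power of $\log(2/\varepsilon)$. This exponent is also best possible. These are existence theorems with large constants, and they do not provide an exact description of the whole system.

Several of our tools are borrowed. Slicing along a flat lattice direction is due to Lenstra (1983), and its use with a varying right-hand side to Kannan (1992) and Eisenbrand and Shmonin (2008). Grouping polyhedra of comparable shape goes back to Kannan, Lovász, and Scarf (1990). Thinning a set of undominated vectors with a grid is the method of Papadimitriou and Yannakakis (2000). Two further facts drive the proof: a plan is seldom nonoptimal by a narrow margin (Lemma 2.5), and with high probability the slacks of the plans that matter have few orders of magnitude, however large the data (Theorem 3.1).

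## 2 Neighborhood systems for most endowments

Let $A$ be a real matrix with $n$ columns and rows $a_0,a_1,\dots,a_m$, and let $B$ consist of the rows $a_1,\dots,a_m$. The program with endowment $b\in\mathbb R^m$ is

$$\max\ a_0h\quad\text{subject to}\quad Bh\ge b,\quad h\in\mathbb Z^n .$$

A *system* is a set $N=-N$ of nonzero lattice vectors. A feasible $h$ is a *local maximum* if no point of $h+N$ is feasible and better. The system is *exact at $b$* if every local maximum of this program is global, and *complete* if it is exact at every $b$. Scarf's minimal system is complete. We shall not need complete systems to be finite.

A set of endowments has *density at most $\varepsilon$* if its share of every ball of radius $R$ is at most $\varepsilon+o(1)$ as $R\to\infty$, uniformly in the center. Throughout, $0<\varepsilon<1$, logarithms are to base 2, $C_n$ denotes a constant depending only on $n$, and $C$ a constant depending only on $m$ and $n$. Their values may change from line to line.

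**Theorem 2.1.** Let $n\ge3$ and let $A$ satisfy Assumption 2.2. Suppose that $a_0$ is not a linear combination of fewer than $n$ rows of $B$. Then every complete system contains a system with at most $C_n\binom mn\varepsilon^{-(n-2)}$ members that is exact outside a set of endowments of density at most $\varepsilon$.

The regularity that we need is the following.

**Assumption 2.2.** (a) The only real solution of $Ax\ge0$ is $x=0$. (b) $a_0h\ne0$ for every nonzero lattice vector $h$.

Part (a) is equivalent to Scarf's finiteness condition, and it implies that $B$ has rank $n$. Scarf imposes (b) on every row; we allow $B$ to be integral. When (a) holds, both (b) and the extra condition in Theorem 2.1 can be obtained by an arbitrarily small change in $a_0$.

A random vector is *log-concave* if it has a log-concave density on some affine subspace. Constants, Gaussian vectors, and uniform distributions on bounded convex sets are examples. From now on $t$ is uniform on $[0,1)^n$ and independent of $b$. Replacing $b$ by $b+Bt$ translates the polyhedron $P(b)=\{x\mid Bx\ge b\}$ without changing its shape.

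**Theorem 2.3.** Let $A$ satisfy Assumption 2.2 and let $b$ be log-concave. Every complete system contains a system with at most $C\varepsilon^{-(n-1)}\log^C(2/\varepsilon)$ members that is exact at $b+Bt$ with probability at least $1-\varepsilon$. The subsystem depends on the distribution of $b$, but $C$ does not.

For integral constraints, a single list of polynomial length serves every shape.

**Theorem 2.4.** Let $A$ satisfy Assumption 2.2, and let the entries of $B$ be integers of absolute value at most $U$. Every complete system contains a system with at most $C_n\big(m\log(2U)/\varepsilon\big)^n$ members that, for every $b$, is exact at $b+Bt$ with probability at least $1-\varepsilon$.

We first translate the problem into the language of slacks. The *slack* of $x\in P(b)$ is $s(x)=Bx-b$. A lattice vector $h$ is *improving* if $a_0h>0$. Its *requirement* is $r(h)=\max(0,-Bh)$, taken coordinatewise, and it is *available* at a slack $s\ge0$ if $r(h)\le s$. Put

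$$D=\{s\ge0\mid\text{no improving vector is available at }s\}.$$

A feasible lattice point is optimal precisely when its slack is in $D$. If $s\in D$ and $0\le s'\le s$, then $s'\in D$.

For a set $G$ of improving vectors, call a feasible point *$G$-maximal* if no member of $G$ is available at its slack. In each theorem it suffices to construct a small set $G$ for which the $G$-maximal points are optimal, apart from the permitted exceptions. Indeed, if $h$ is improving, the origin is feasible and not optimal for the endowment $-r(h)$. Any complete system therefore contains an improving $g$ with $r(g)\le r(h)$. We replace each $h\in G$ by such a $g$ and adjoin the negatives.

The feasible points for the endowment $b+Bt$ correspond, with the same slacks, to the points of $P(b)\cap(\mathbb Z^n-t)$. We shall use this identification freely. The expected number of points of $\mathbb Z^n-t$ in a measurable set is the volume of that set.

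**Lemma 2.5.** Let $A$ satisfy Assumption 2.2 and put $\theta=\varepsilon/(4n)$. For every fixed $b$, the probability that some point of $P(b)\cap(\mathbb Z^n-t)$ has a slack $s$ with $s\notin D$ and $(1-\theta)s\in D$ is at most $\varepsilon/2$.

To prove the lemma, we may assume that $P=P(b)$ is nonempty. Let $p(P)$ be the probability that $P$ meets $\mathbb Z^n-t$. When it does, there is exactly one optimal point, so that

$$\operatorname{vol}\{x\in P\mid s(x)\in D\}=p(P).$$

Put $\lambda=1-\theta$. The vector $\lambda s(x)$ is the slack of $\lambda x$ in $\lambda P=P(\lambda b)$. Hence

$$\operatorname{vol}\{x\in P\mid \lambda s(x)\in D\}=\lambda^{-n}p(\lambda P)\le\lambda^{-n}p(P),$$

because a translate of $\lambda P$ is contained in $P$. The second set contains the first. Their difference therefore has volume at most $\lambda^{-n}-1\le(1-n\theta)^{-1}-1\le\varepsilon/2$, and the lemma follows.

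This is already enough for Theorem 2.4. Cook, Gerards, Schrijver, and Tardos (1986) showed that if $B$ is integral with subdeterminants at most $\Delta$ in absolute value, then a feasible nonoptimal lattice point can be improved by a step with $\|h\|_\infty\le n\Delta$. Take $\Delta=n!\,U^n$ and call such steps short. Their requirements have integer coordinates between $0$ and $n^2\Delta U$.

With $\theta$ as in the lemma, choose $K\le C_n\log(2U)/\varepsilon$ such that $(1-\theta)^{-K}\ge n^2\Delta U$. Group the short improving vectors by the signs of

$$a_ih+(1-\theta)^{-k},\qquad 1\le i\le m,\quad 0\le k\le K .$$

These affine functions on $\mathbb R^n$ have at most $C_n(mK)^n$ sign patterns. Let $G$ contain one vector from each group. Vectors $g,h$ in the same group satisfy $(1-\theta)r(g)\le r(h)$. Thus some member of $G$ is available at $s$ whenever $(1-\theta)s\notin D$, and Lemma 2.5 gives Theorem 2.4.

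## 3 The location of local maxima

The factor $\log(2U)$ arose from the number of orders of magnitude that a slack can have. We now remove it.

A *dyadic interval* is $\{0\}$, an interval $[2^j,2^{j+1})$ with $j\in\mathbb Z$, or the negative of such an interval. A *dyadic box* is a product of $m$ nonnegative dyadic intervals. These boxes partition the nonnegative orthant. If $\beta$ is the lower corner of a box, its points satisfy $\beta\le s\le2\beta$.

**Theorem 3.1.** Let $A$ satisfy Assumption 2.2, let $b$ be log-concave, and let $0<\eta<1$. There are a set $G_0$ of improving vectors and a family $\mathcal Q$ of dyadic boxes, each with at most $C\log^C(2/\eta)$ members, such that with probability at least $1-\eta$ every $G_0$-maximal point of $P(b)\cap(\mathbb Z^n-t)$ has its slack in a box of $\mathcal Q$.

We use three known facts.

1. The *width* of a compact convex set with nonempty interior is the least length of its image under a nonzero integral linear form. There is a constant $w=w(n)$ such that any such set without interior lattice points has width at most $w$. This is the flatness theorem; see Kannan and Lovász (1988).
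2. Log-concavity is preserved by affine maps, by independent products, and by conditioning on a convex set of positive probability (Borell 1975).
3. A log-concave density on the line with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász and Vempala 2007, Lemma 5.5).

**Lemma 3.2.** For a log-concave real variable $X$ there are $O(\log(2/\eta))$ dyadic intervals whose union contains $X$ with probability at least $1-\eta$. The implied constant is absolute.

This is clear if $X$ is constant. Otherwise let $\mu$ and $\sigma^2$ be its mean and variance, and put $\gamma=\eta/3$. By the third fact and Chebyshev's inequality, with probability at least $1-\eta$ we have $|X|\ge\gamma\sigma$ and $|X-\mu|\le\sigma/\gamma$. If $|\mu|\ge2\sigma/\gamma$, then $|X|$ lies between $|\mu|/2$ and $3|\mu|/2$. If not, it lies between $\gamma\sigma$ and $3\sigma/\gamma$. Either range meets $O(\log(2/\eta))$ dyadic intervals, as claimed.

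We next sort endowments by shape. A *basis* is a set $T$ of $n$ independent rows of $B$. Write

$$x_T(b)=B_T^{-1}b_T,\qquad \sigma_T(b)=Bx_T(b)-b .$$

Two endowments belong to the same *class* if, for every basis $T$, corresponding coordinates of $\sigma_T$ lie in the same dyadic interval. Classes are convex, and the feasible bases, those with $\sigma_T(b)\ge0$, are the same throughout a class.

Let $b$ and $b^*$ belong to the same class. Any $x\in P(b)$ can be written as $\sum\lambda_Tx_T(b)+e$, where the sum is a convex combination over feasible bases and $Be\ge0$. Call $x^*=\sum\lambda_Tx_T(b^*)+e$ a *partner* of $x$. Let $s^*$ denote slack in $P(b^*)$. Since $s(x)=\sum\lambda_T\sigma_T(b)+Be$, we have

$$\tfrac12s(x)\le s^*(x^*)\le2s(x).\tag{1}$$

A polyhedron has an interior point precisely when one of its points has positive slack in all nonzero rows. By (1), either every polyhedron of a class has an interior point or none does.

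**Lemma 3.3.** Let $A$ satisfy Assumption 2.2, and consider a class whose polyhedra have interior points. There are a set $G$ of at most $C$ improving vectors, a primitive integral form $\varphi$, and a linear map $v:\mathbb R^m\to\mathbb R^n$ with the following property. For every $b$ in the class, every $G$-maximal real point $x\in P(b)$ satisfies $|\varphi(x-v(b))|\le C$.

For the proof, fix $b^*$ in the class. By Assumption 2.2(a), the linear program over $P(b^*)$ has an optimum. Choose a basis $T$ that is both primal and dual feasible for it, and put $v(b)=x_T(b)$. Then $v(b)$ maximizes $a_0x$ over $P(b)$ for every $b$ in the class. Define

$$d(x)=a_0\big(v(b^*)-x\big),\qquad K(\delta)=\{x\in P(b^*)\mid d(x)\le\delta\}.$$

For $\delta>0$ the cap $K(\delta)$ is compact and has interior points. For $\lambda\ge1$, convexity gives

$$K(\lambda\delta)-v(b^*)\subseteq\lambda\big(K(\delta)-v(b^*)\big).\tag{2}$$

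The polyhedron $P(b^*)$ has at most $q=2^{m+1}$ vertices and extreme rays in all. Put $W=(2q+2)w$.

We claim that there are $G$, $\varphi$, and a set $K$, either a cap or all of $P(b^*)$, such that $\varphi$ varies by at most $4qW$ on $K$ and the partners of all $G$-maximal points lie in $K$.

Suppose first that every cap has width at most $W$. The nonzero integral forms that vary by at most $W$ on $K(\delta)$ make up a finite nonempty set, which shrinks as $\delta$ grows. One form therefore works for all $\delta$. We take this form, $K=P(b^*)$, and $G$ empty.

Suppose next that some cap has width greater than $W$. Small caps have volume less than one, so they have lattice-free translates and width at most $w$. By repeated halving we find $\delta$ such that $K(\delta)$ has width greater than $W$ and $K(\delta/2)$ does not. Take $K=K(2q\delta)$. By (2) its width is at most $4qW$, and this supplies $\varphi$.

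Every nonzero recession direction $e$ has $a_0e<0$. Normalize the extreme rays so that $a_0e=-2\delta$. Let $Y$ consist of the points

$$u+e\qquad\text{and}\qquad\Big(1-\frac{2\delta}{d(u')}\Big)u+\frac{2\delta}{d(u')}\,u',$$

where $u$ is any vertex of $P(b^*)$, $e$ is a normalized extreme ray, and $u'$ is a vertex with $d(u')\ge2\delta$. There are at most $q^2$ such points. Each $y\in Y$ lies in $P(b^*)$ and has $d(y)\ge2\delta$.

The set $(K(\delta)-y)/(2q+2)$ has width greater than $w$, so it contains a lattice vector $g_y$. This vector is improving, since $d(y)>\delta$, and

$$r(g_y)\le\frac{s^*(y)}{2q+2}.$$

Let $G=\{g_y\mid y\in Y\}$.

Now let $x\in P(b)$ have a partner $x^*\notin K$. Write $x^*=\sum\lambda_uu+\sum\mu_ee$ in terms of the vertices and normalized rays. Then

$$\sum\lambda_ud(u)+2\delta\sum\mu_e=d(x^*)>2q\delta .$$

Hence either $\mu_e\ge1$ for some $e$, or $\lambda_{u'}d(u')\ge2\delta$ for some $u'$. Also $\lambda_u\ge1/q$ for some $u$. The vector $s^*(x^*)$ is the sum of the nonnegative vectors $\lambda_us^*(u)$ and $\mu_eBe$. The point $y\in Y$ formed from $u$ and $e$, or from $u$ and $u'$, therefore satisfies

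$$s^*(y)\le(q+1)s^*(x^*)\le(2q+2)s(x).$$

Thus $g_y$ is available at $x$, and the claim is proved.

Finally, let $x$ be $G$-maximal, with partner $x^*\in K$, and put $z=(v(b)-x)/2$. Then $a_0z\ge0$, and $Bz\ge-s(x)/2\ge-s^*(x^*)$ by (1). So $x^*+z$ is also in $K$, and $|\varphi(x-v(b))|\le8qW$. Dividing $\varphi$ by the greatest common divisor of its coefficients completes the proof of Lemma 3.3.

We prove Theorem 3.1 by induction on $n$, with $m$ fixed. When $n=0$ there is at most one feasible point, with slack $-b$, and we apply Lemma 3.2 to each coordinate.

Let $n\ge1$. Each coordinate of each $\sigma_T(b)$ is log-concave. By Lemma 3.2, there are $C\log^C(2/\eta)$ classes that together contain $b$ with probability at least $1-\eta/2$. It suffices to prove the theorem, with $\eta/2$ in place of $\eta$, conditionally on each of these classes that has positive probability. We may then take the unions of the resulting sets and families.

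Conditionally on a class, $b$ is still log-concave. If the polyhedra of the class have no interior points, then almost surely they miss $\mathbb Z^n-t$. Otherwise take $G$, $\varphi$, and $v$ from Lemma 3.3. A unimodular change of variables preserves the uniform distribution of $t$ modulo $\mathbb Z^n$, so we may assume that $\varphi(x)=x_1$.

The first coordinates of the points of $\mathbb Z^n-t$ are the numbers $v_1(b)+\tau+j$ with $j\in\mathbb Z$. Here $\tau$ is uniform on $[0,1)$, and $\tau$, $b$, and $t'=(t_2,\dots,t_n)$ are independent. By the lemma, all $G$-maximal points lie in the slices with $|j|\le C$.

Let $A'$ and $B'$ be obtained by deleting the first column, and let $B^1$ be the first column of $B$. In slice $j$, the point with remaining coordinates $x'\in\mathbb Z^{n-1}-t'$ has slack $B'x'-b^{(j)}$, where

$$b^{(j)}=b-\big(v_1(b)+\tau+j\big)B^1 .$$

This vector is log-concave and independent of $t'$, and $A'$ satisfies Assumption 2.2. Apply the induction hypothesis to each of the slices with $|j|\le C$, dividing the error $\eta/2$ equally among them. Add the resulting vectors to $G$, with first coordinate zero. A point that is maximal for the enlarged set lies in one of these slices and is maximal for the vectors of that slice. Except with probability $\eta/2$, all such points have their slacks in the resulting boxes. Theorem 3.1 is proved.

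## 4 Size of the neighborhood system

It remains to treat the boxes one at a time. Let $Q$ be a dyadic box with lower corner $\beta$. If $\beta\notin D$, a single improving vector is available throughout $Q$, and we add it to our set. If $\beta\in D$, we call $Q$ *low*.

We begin with Theorem 2.3. Take $G_0$ and $\mathcal Q$ from Theorem 3.1 with $\eta=\varepsilon/2$, and put $\theta=\varepsilon/(4n)$. For a low box, the polytope

$$S=\{x\mid a_0x\ge0,\ Bx\ge-\beta\}$$

has no interior lattice point. It therefore lies in a hyperplane or has width at most $w$. The set $H$ of improving vectors with $r(h)\le2\beta$ is contained in $2S$, and so in at most $2w+1$ hyperplanes.

The map $r$ is linear on each of at most $2^m$ cones. As $h$ ranges over $H$, the vectors $(r_i(h)/\beta_i)_{\beta_i>0}$ thus lie in a cube of side 2 and on at most $C$ affine subspaces of dimension at most $n-1$. A maximal $\theta$-separated subset of them, in the maximum norm, has at most $C\theta^{-(n-1)}$ members. For each of these, add a corresponding member of $H$ to our set.

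Every $h\in H$ now has a chosen $g$ with $r(g)\le r(h)+\theta\beta$; where $\beta_i=0$, both requirements vanish. If $s\in Q$ and $(1-\theta)s\notin D$, some $h\in H$ has $r(h)\le(1-\theta)s$, and then $r(g)\le s$.

A nonoptimal point that is maximal for the final set must therefore have its slack $s$ outside the boxes of $\mathcal Q$, or else satisfy $s\notin D$ and $(1-\theta)s\in D$. The first event has probability at most $\varepsilon/2$ by Theorem 3.1. So has the second, by Lemma 2.5 applied conditionally on $b$. We have used at most $C\varepsilon^{-(n-1)}\log^C(2/\varepsilon)$ vectors, which proves Theorem 2.3.

When there are only $n$ constraints, we can save a factor $1/\varepsilon$ and all of the logarithms.

**Theorem 4.1.** Let $m=n\ge3$ and let $A$ satisfy Assumption 2.2. There is a set $G$ of at most $C_n\varepsilon^{-(n-2)}$ improving vectors such that, for every $b$, with probability at least $1-\varepsilon$ every $G$-maximal point for the endowment $b+Bt$ is optimal.

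Here $B$ is invertible. The slacks are the nonnegative points of a uniformly random translate of $B\mathbb Z^n$, whatever $b$ may be. Normalize volume in the space of slacks so that this lattice has determinant one. Then $\operatorname{vol}D=1$, and the slack of the optimum is uniform on $D$. Boxes with a side equal to $\{0\}$ almost surely contain no slack, and we disregard them.

If $Q$ is low, then $\operatorname{vol}Q=\operatorname{vol}[0,\beta]\le1$, and $Q/2$ is a dyadic box contained in $D$. The slack of the optimum lies in $Q/2$ with probability $2^{-n}\operatorname{vol}Q$. The optimum is maximal for every set of improving vectors, so the family in Theorem 3.1 must contain $Q/2$ whenever $2^{-n}\operatorname{vol}Q>\eta$. It follows that at most $C_n(k+1)^{C_n}$ low boxes have volume greater than $2^{-k}$. Summing over $k$ gives

$$\sum_{Q\text{ low}}\sqrt{\operatorname{vol}Q}\le C_n.\tag{3}$$

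Fix a low box $Q$ and a number $0<\theta\le1$, and define $H$ as before. We select members of $H$ in two steps.

First, select every $h\in H$ whose requirement is positive in all coordinates. For these, $-Bh$ lies in $(0,2\beta]$, which is the union of $2^n$ half-open boxes with sides $\beta$. If two of them fell in the same box, their difference $z$ would satisfy $-\beta\le Bz\le\beta$. One of $\pm z$ would then be improving and available at $\beta$, contrary to $\beta\in D$. So this step selects at most $2^n$ vectors.

Second, for each $i$, consider the vectors $h\in H$ with $r_i(h)=0$. Fix an index $j\ne i$. Group these vectors according to the $n-2$ integers $\lfloor r_k(h)/(\theta\beta_k)\rfloor$, $k\ne i,j$, and select from each group one with least $r_j(h)$. This step selects at most $n(3/\theta)^{n-2}$ vectors.

Again every $h\in H$ has a selected $g$ with $r(g)\le r(h)+\theta\beta$. So if no selected vector is available at $s\in Q$, then $s-\theta\beta\in D$. The set of $s\in Q$ with this last property contains $Q\cap D$, and its volume is

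$$\operatorname{vol}\big((Q-\theta\beta)\cap D\big)\le\operatorname{vol}(Q\cap D)+n\theta\operatorname{vol}Q .$$

The part of $Q\setminus D$ at which no selected vector is available thus has volume at most $n\theta\operatorname{vol}Q$.

Now take $G_0$ and $\mathcal Q$ from Theorem 3.1 with $\eta=\varepsilon$. Add one vector for each box of $\mathcal Q$ that is not low. For each low box of $\mathcal Q$, make the above selection with

$$\theta_Q=\min\big(1,\ \varepsilon/\sqrt{\operatorname{vol}Q}\big).$$

By (3), the probability that some nonoptimal point is maximal is at most

$$\varepsilon+n\sum\theta_Q\operatorname{vol}Q\le C_n\varepsilon .$$

Since $n\ge3$ and $\operatorname{vol}Q\le1$, we have $\theta_Q^{-(n-2)}\le1+\varepsilon^{-(n-2)}\sqrt{\operatorname{vol}Q}$. By (3) once more, the number of vectors is at most

$$C_n\log^{C_n}(2/\varepsilon)+C_n\varepsilon^{-(n-2)}\le C_n\varepsilon^{-(n-2)} .$$

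Dividing $\varepsilon$ by a constant yields Theorem 4.1.

We deduce Theorem 2.1 by Gomory's reduction to the constraints of an optimal basis. Some care is needed, because local maxima far from the optimum must also be excluded.

Let $T$ be a linearly independent set of rows of $B$, possibly empty. Call $T$ *admissible* if $-a_0$ is a nonnegative combination of these rows. By the hypothesis of Theorem 2.1, an admissible set is a basis, and all of the coefficients are positive. The matrix consisting of $a_0$ and the rows of $T$ then satisfies Assumption 2.2. Let $G_T$ be the set that Theorem 4.1 supplies for it.

If $T$ is independent but not admissible, Gordan's theorem of the alternative shows that the inequalities $a_0x>0$ and $a_ix>0$, $i\in T$, have a solution. They define an open cone, and so have an integral solution $g_T$.

Let $G$ consist of all the sets $G_T$ and all the vectors $g_T$. Every independent set extends to a basis, so there are at most $2^n\binom mn$ independent sets. Hence $G$ has the required size. Choose $\rho$ larger than every coordinate of $r(g)$ for every $g\in G$.

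For each minimal linear dependence among the rows of $B$, fix a coefficient vector $\pi$ with $\pi B=0$. Call $b$ *remote* if $|\pi b|\ge R_0$ for all of these finitely many $\pi$, where $R_0$ is sufficiently large in terms of $A$ and $\rho$. Neither $\pi b$ nor $\sigma_T(b)$ changes when $b$ is replaced by $b+Bt$.

Let $b$ be remote, and let $h$ be $G$-maximal for $b+Bt$, with slack $s$. Put $T=\{i\mid s_i<\rho\}$. If $T$ contained the support of some $\pi$, then $|\pi b|=|\pi s|$ would be less than $R_0$. So $T$ is independent. It is admissible, since otherwise $g_T$ would be available at $s$.

For $i\notin T$, the $i$th coordinate of $\sigma_T(b)$ equals $s_i-a_iB_T^{-1}s_T$, and is therefore bounded below in terms of $A$ and $\rho$. It is also a fixed nonzero multiple of $\pi b$, where $\pi$ is the dependence supported in $T\cup\{i\}$. For large $R_0$ it must be positive. Thus $x_T(b)$ is feasible, and exactly the constraints of $T$ are binding there. As the dual multipliers are positive, $x_T(b)$ is the unique optimum of the linear program. In particular, $T$ is determined by $b$ alone.

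The constraints outside $T$ obstruct no member of $G$ at $h$. Hence $h$ is $G_T$-maximal for the relaxation having only the constraints $T$. Outside a set of $t$ of probability at most $\varepsilon$, every such $h$ is optimal for the relaxation, and therefore for the original program.

We have shown that the test fails at $b+Bt$ with probability at most $\varepsilon$ whenever $b$ is remote. The other endowments lie in finitely many slabs, which occupy a share $O(1/R)$ of any ball of radius $R$. Translation by $Bt$ also changes such a ball by a share $O(1/R)$. Averaging over $b$ in the ball and over $t$, we find that the test fails on a share of at most $\varepsilon+O(1/R)$. This completes the proof of Theorem 2.1.

## 5 Examples

Neither exponent can be lowered, even if the system may contain vectors that are not neighbors in Scarf's sense.

**Theorem 5.1.** For each $n$ there is $c_n>0$ such that the following hold for all sufficiently small $\varepsilon$.

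(a) If $n\ge3$, there is a matrix with $m=n$ for which every system that is exact outside a set of density at most $\varepsilon$ has at least $c_n\varepsilon^{-(n-2)}$ members.

(b) If $n\ge2$, there are a matrix with $m=2n-1$ and a log-concave $b$ for which every system that is exact at $b+Bt$ with probability at least $1-\varepsilon$ has at least $c_n\varepsilon^{-(n-1)}$ members.

The matrices, which depend on $\varepsilon$, satisfy Assumption 2.2 and have algebraically independent entries.

We construct integral matrices satisfying Assumption 2.2(a), and then perturb them. For such a matrix, call an integral slack $s\ge0$ *critical for $g$* if $g$ is improving and the only lattice solutions of $a_0h\ge0$, $Bh\ge-s$ are $0$ and $g$. Put

$$Q(s)=s+[\tfrac16,\tfrac56]^m .$$

For every sufficiently close matrix, $g$ is the only improving vector available at any slack in $Q(s)$. Indeed, the relevant polytopes remain uniformly bounded, and before the perturbation every other nonzero lattice vector violates one of their inequalities by at least $1/6$. A feasible point with slack in $Q(s)$ is then the second best point of its program, and an exact system must contain $g$. Since a program has only one second best point, these events are disjoint for distinct $g$.

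For (a), let $M$ be a positive integer and put $L=(M+1)^{n-2}$. Write $h=(j,k,z)$ with $z\in\mathbb Z^{n-2}$, and let $\psi(z)=\sum_i(M+1)^{i-1}z_i$. The objective is

$$Lj-Lk-\psi(z),$$

and the $n$ constraint rows are

$$Lk+\psi(z),\qquad z_1,\ \dots,\ z_{n-2},\qquad -Mj-\textstyle\sum z_i .$$

Here $|\det B|=LM$, and the $n+1$ rows have a linear dependence with positive coefficients. So Assumption 2.2(a) holds.

For an integral $\zeta\ge0$ with $1\le\sum\zeta_i\le M$, put $s_\zeta=(0,\ \zeta,\ M-\sum\zeta_i)$. The inequalities $a_0h\ge0$, $Bh\ge-s_\zeta$ read

$$0\le Lk+\psi(z)\le Lj,\qquad z+\zeta\ge0,\qquad \textstyle\sum(z_i+\zeta_i)\le M(1-j).$$

They force $j=0$ or $j=1$. If $j=0$, then $\psi(z+\zeta)-\psi(\zeta)=-Lk$. Both $z+\zeta$ and $\zeta$ are strings of digits in base $M+1$, so $k=0$ and $z=0$. If $j=1$, then $z=-\zeta$, and $0<\psi(\zeta)<L$ forces $k=1$. Thus $s_\zeta$ is critical for $g_\zeta=(1,1,-\zeta)$, whose objective value is $\psi(\zeta)>0$.

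There are at least $M^{n-2}/(n-2)!$ such vectors. Perturb the matrix so that its entries are algebraically independent and $|\det B|\le2LM$. For any $b$, the program with endowment $b+Bt$ has a point with slack in $Q(s_\zeta)$ with probability $(2/3)^n/|\det B|$. A system that omits at least half of the $g_\zeta$ therefore fails with probability at least $c/M$, where $c>0$ depends only on $n$. The set of endowments at which it fails is periodic under $B\mathbb Z^n$, so this probability is its density. Taking $M=\lfloor c/(2\varepsilon)\rfloor$ proves (a).

For (b), write $h=(j,z)$ with $z\in\mathbb Z^{n-1}$. The objective is $j-\sum z_i$, and the $2n-1$ constraint rows are

$$Mj+z_1,\ \dots,\ Mj+z_{n-1},\qquad z_1,\ \dots,\ z_{n-1},\qquad -Mj-\textstyle\sum z_i .$$

The objective and the first $n-1$ rows add up to a positive multiple of $j$, while the last $n$ rows add up to $-Mj$. When $j=0$, the objective and the first $n-1$ rows are all nonnegative only at $z=0$. This verifies Assumption 2.2(a).

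For an integral $\zeta\ge0$ with $\sum\zeta_i\le M$, put $s_\zeta=(0,\dots,0,\ \zeta,\ M-\sum\zeta_i)$. The same two sums show that $j=0$ or $j=1$ in any lattice solution of $a_0h\ge0$, $Bh\ge-s_\zeta$. In the first case $z=0$, and in the second $z=-\zeta$. So $s_\zeta$ is critical for $(1,-\zeta)$, and there are at least $M^{n-1}/(n-1)!$ such vectors.

Let $\xi$ be uniform on $[0,M+1]^{n-1}$, and put

$$b=-\big(0,\dots,0,\ \xi,\ M-\textstyle\sum\xi_i\big)-\big(\tfrac12,\dots,\tfrac12\big).$$

Consider the event that $t_1\le1/(8M)$ and that all other coordinates of $t$, and all coordinates of $\xi-\zeta$, lie in $[0,1/(8n)]$. Its probability is at least a constant times $M^{-n}$. On this event the slack $-b-Bt$ of the origin is within $1/4$ of the center of $Q(s_\zeta)$ in every coordinate. It therefore remains in $Q(s_\zeta)$ after a small perturbation of the matrix.

A system that omits at least half of the vectors $(1,-\zeta)$ thus fails with probability at least $c/M$, where again $c>0$ depends only on $n$. Taking $M=\lfloor c/(2\varepsilon)\rfloor$ proves (b), and with it Theorem 5.1.
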